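# AUTOMATIC SPECTRAL DENSITY ESTIMATION ON A LATTICE: THE EXACT ORDER OF THE CUMULANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary random field is observed at the $n=N^d$ sites of a cube in $\mathbb Z^d$. Its cumulants are only known to be absolutely summable, with a fixed bound, up to an order $r\ge4$. Order four gives kernel spectral estimators their usual integrated mean-square rates when the right smoothing matrix is supplied. I determine the order needed when it is not. A single estimator can attain these rates over all anisotropic Sobolev classes with exponents above $d/2$ and unknown axes if and only if $r\ge8d$. When the axes are those of the lattice, the threshold is $8$. For monotone radial lag windows and matrices with eigenvalues between $1$ and $N/\log^2N$, a data-driven matrix matches the best one up to a factor $1+\varepsilon$ and a remainder $O(n^{-1}\log n)$ if $r\ge8d$. If $r<8d$, no estimator does so. The lower bounds use sub-Gaussian fields whose joint moments up to order $r$ are exactly those of Gaussian white noise.

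**Keywords:** Spatial data, spectral density, smoothing matrix, cumulants, oracle inequality, adaptation.

**AMS subject classifications:** Primary 62M30; secondary 62M15, 62G20.

## 1. INTRODUCTION

Spectra of images and of geophysical or ecological fields are often much smoother in some directions than in others. These directions need not agree with the sampling grid. A kernel estimator should then use a full smoothing matrix, whose size, shape and rotation have to be learned from the sample. This paper asks how much must be assumed about the cumulants of the field for that to be possible.

Let $\{X_t:t\in\mathbb Z^d\}$ be a real stationary field with unknown mean, covariances $\gamma_l$ and spectral density $f(\lambda)=(2\pi)^{-d}\sum_l\gamma_le^{-il\cdot\lambda}$. It is observed on $\{1,\dots,N\}^d$, and $n=N^d$. An estimator is any measurable, possibly randomized, function $\widehat f$ of the sample with values in $L_2([-\pi,\pi]^d)$. If $\widehat\gamma_l$ are the corresponding covariances, its loss is
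$$\|\widehat f-f\|^2:=(2\pi)^d\int|\widehat f-f|^2d\lambda=\sum_l|\widehat\gamma_l-\gamma_l|^2 .$$
Fix $A\ge2$. For an integer $r\ge4$, let $\mathcal P_r$ be the class of laws satisfying the following condition, of the type used by Brillinger (1981).

**A.1.** *The field is strictly stationary, $E|X_0|^r<\infty$, $\gamma_0\ge1/A$, and*
$$\sum_{t_1,\dots,t_{j-1}}\big|\mathrm{cum}(X_0,X_{t_1},\dots,X_{t_{j-1}})\big|\le A,\qquad j=2,\dots,r.$$

With deterministic smoothing, the classical mean-square theory needs only $r=4$ (Hannan, 1970). Results on automatic smoothing usually assume more. For time series, Andrews (1991) uses eighth-order cumulants in his mean-square results, Neumann (1996) uses cumulants of all orders, and Comte (2001) assumes Gaussianity. Robinson (1991) studies data-dependent bandwidths, and Jirak and Köstenberger (2024) prove oracle inequalities for autoregressive order selection under weak dependence.

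For lattice data, Vidal-Sanz (2009) proposed plug-in and bootstrap choices of a full smoothing matrix. He works with linear fields, a prescribed rate and a compact set of shapes, and he remarks that conditions on higher moments should not really be needed to estimate second-order spectra. Ng and Yau (2021) prove uniform consistency for nonlinear fields. Verzelen (2010) obtains oracle inequalities for Gaussian fields on a torus. Adaptation to an unknown rotation has been studied for probability densities and independent observations by Lepski and Rebelles (2020).

The dependence conditions in these works are sufficient ones. I know of no earlier result showing that an order above four is necessary for spectral estimation. Here I prove that adaptation to unknown smoothness requires exactly order $8$, and that adaptation to the rotation as well requires exactly order $8d$. The necessity holds for all estimators.

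Section 2 defines the estimators and the selection rule. Section 3 states the main results. Section 4 shows what they imply for any rule that performs well on Gaussian data. The Appendix contains the proofs.

## 2. AUTOMATIC SPECTRAL DENSITY ESTIMATORS

### 2.1. Kernel estimators

Let $N(l)$ be the set of sites $t$ such that $t$ and $t+l$ are both observed, and let $n(l)$ be its cardinality. To remove the edge effect I use the normalization of Guyon (1982),
$$c_l^*=\frac1{n(l)}\sum_{t\in N(l)}(X_t-\overline X)(X_{t+l}-\overline X).$$
As in Robinson and Vidal-Sanz (2006), long lags are discarded. The retained lags are $\Lambda=\{l:|l|\le2G\}$, where $|\cdot|$ is the Euclidean norm.

**A.2.** *$G=G(N)\to\infty$ and $G\le N/\log^2N$.*

**A.3.** *The function $k:[0,\infty)\to[0,1]$ is continuous and nonincreasing, with $k(0)=1$ and $k(1)=0$.*

For a symmetric matrix $M$ with eigenvalues in $[1,2G]$, put
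$$w_M(l)=k(|M^{-1}l|),\qquad \widetilde f_M(\lambda)=(2\pi)^{-d}\sum_{l\in\Lambda}w_M(l)c^*_le^{-il\cdot\lambda},\qquad R(M)=E\|\widetilde f_M-f\|^2 .$$
Let $\mathcal M^{\rm full}$ consist of all symmetric matrices with eigenvalues in $[1,G]$. The lower limit means that no axis of the window is shorter than the lattice spacing. Its diagonal and scalar members form $\mathcal M^{\rm diag}$ and $\mathcal M^{\rm scal}$.

### 2.2. Choice of the smoothing matrix

The criterion is an estimate of the risk, up to a constant, in the manner of Mallows (1973):
$$\widehat Q(M)=\sum_{l\in\Lambda}\big(w_M(l)^2-2w_M(l)\big)c_l^{*2}+\frac{2\widehat\tau}{n}\sum_{l\in\Lambda}w_M(l),\qquad \widehat\tau=\sum_{l\in\Lambda}c_l^{*2}.$$
A sum of the form $\widehat\tau$ also gives the bootstrap variance term of Vidal-Sanz (2009).

Measure the distance between positive definite matrices by
$$\mathrm{dist}(M,M')=\sup_{x\ne0}\Big|\log\frac{|M^{-1}x|}{|M'^{-1}x|}\Big| .$$
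Given a nonempty $\mathcal M\subset\mathcal M^{\rm full}$ and $0<\eta<1/2$, take a maximal $\eta$-separated subset of $\mathcal M$ and multiply its elements by $e^\eta$. Call the resulting finite set $\mathcal M_\eta$, and define
$$\widehat M=\arg\min_{M\in\mathcal M_\eta}\widehat Q(M).$$
The rule does not use $A$, $r$, or the smoothness of $f$.

## 3. MAIN RESULTS

Throughout,
$$m=\lfloor r/8\rfloor .$$
Positive constants $c,C$ never depend on $N$ or on the law in $\mathcal P_r$, and inequalities involving them are asserted for all large $N$.

**Theorem 1** *Assume A.2, A.3 and $r\ge8$, and let $\varepsilon>0$. For every sufficiently small fixed $\eta$, depending only on $\varepsilon$, $d$ and $k$, every nonempty $\mathcal M\subset\mathcal M^{\rm full}$ and every law in $\mathcal P_r$,*
$$E\|\widetilde f_{\widehat M}-f\|^2\le(1+\varepsilon)\inf_{M\in\mathcal M}R(M)+\frac{CH}n,\qquad H=1+\sum_{M\in\mathcal M_\eta}(\det M)^{1-m}.$$
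*If $r\ge8d$, then $H\le C\log G$.*

To see whether the remainder can be avoided, fix any $\kappa>1$ and define the minimax regret
$$\Delta_n(r,\mathcal M)=\inf_{\widehat f}\sup_{\mathcal P_r}\Big\{E\|\widehat f-f\|^2-\kappa\inf_{M\in\mathcal M}R(M)\Big\}.$$
The first infimum runs over all estimators, whether of kernel type or not.

**Theorem 2** *Assume A.2 and A.3.*

1. *If $4\le r\le7$, then $n\Delta_n(r,\mathcal M)\asymp G^d$ for both $\mathcal M^{\rm scal}$ and $\mathcal M^{\rm full}$.*
2. *For $\mathcal M^{\rm scal}$, one has $n\Delta_n\asymp\log G$ if $8\le r\le15$, and $n\Delta_n\le C$ if $r\ge16$.*
3. *For $\mathcal M^{\rm full}$,*
$$\begin{array}{ll}
cG\le n\Delta_n\le CG^{d-m}&\text{if }8\le r<8d,\\[2pt]
n\Delta_n\asymp\log G&\text{if }8d\le r<8d+8,\\[2pt]
n\Delta_n\le C&\text{if }r\ge8d+8 .
\end{array}$$

The order in part 1 is attained by keeping all lags in $\Lambda$ without smoothing. Under the classical fourth-order condition, therefore, no automatic rule improves the worst-case regret of the truncated periodogram by more than a constant factor. In the plane, the results for full matrices are as follows.

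| $r$ | 4 to 7 | 8 to 15 | 16 to 23 | 24 or more |
|---|---|---|---|---|
| order of $n\Delta_n$ | $G^2$ | $G$ | $\log G$ | at most $1$ |

For $d\ge3$ and $8\le r<8(d-1)$, the bounds in part 3 do not determine the power of $G$. This does not affect the threshold.

The threshold can also be stated without reference to windows or truncation. For $s\in(d/2,\infty)^d$ and an orthonormal basis $O=(o_1,\dots,o_d)$, let $\mathcal P_r(s,O)$ consist of the laws in $\mathcal P_r$ with
$$\sum_l\gamma_l^2\sum_{i=1}^d|o_i\cdot l|^{2s_i}\le1.$$
Put $\psi_n(s)=n^{-2/(2+\beta)}$, where $\beta=\sum_i1/s_i$.

**Theorem 3** *Let $r\ge4$.*

1. *If $s$ and $O$ are given, a kernel estimator with a deterministic matrix has risk $O(\psi_n(s))$ uniformly on $\mathcal P_r(s,O)$.*
2. *Let $O$ be the canonical basis. There is a sequence of estimators whose risk is $O(\psi_n(s))$ uniformly on $\mathcal P_r(s,O)$, for every $s\in(d/2,\infty)^d$, if and only if $r\ge8$.*
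3. *There is a sequence of estimators such that*
$$\sup_O\ \sup_{\mathcal P_r(s,O)}E\|\widehat f-f\|^2=O(\psi_n(s))\qquad\text{for every }s\in(d/2,\infty)^d$$
*if and only if $r\ge8d$.*

The number $8d$ has a simple heuristic explanation. The sum of squared sample covariances over $L$ lags is a polynomial of degree four in the data. Moments up to order $8m+7$ allow it to exceed a large multiple of its mean with probability of order $L^{-m}$. When that happens, the noise resembles a real dependence on those lags, and fitting it costs $L/n$. There are about $L^{d-1}$ essentially disjoint thin windows of length $L$, one for each direction. The total cost is $L^{d-m}/n$, which stops growing with $L$ when $m=d$.

The main work is to produce a stationary field that behaves in this way and has exactly Gaussian moments up to the given order. This is Lemma 5. Related constructions are the counterexamples to the central limit theorem under limited independence of Janson (1988) and Bradley and Pruss (2009). Moment matching has been used for minimax bounds by Lepski, Nemirovski and Spokoiny (1999), and for limited independence by Benjamini, Gurel-Gurevich and Peled (2012). The summation of moment bounds over candidates in Theorem 1 follows the regression arguments of Li (1987) and Baraud (2000).

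## 4. BOOTSTRAP, PLUG-IN AND OTHER SELECTION RULES

Call a sequence of estimators *Gaussian-adaptive* if
$$E\|\widehat f-f\|^2\le\kappa\inf_{M\in\mathcal M^{\rm full}}R(M)+o(G/n)$$
uniformly over the Gaussian laws in $\mathcal P_4$. These laws belong to every $\mathcal P_r$, so the rule of Theorem 1 is an example.

Call a strictly stationary field *$r$-white* if it has two properties:

- its joint moments up to order $r$ equal those of independent standard normal variables;
- $E\exp(\sum a_tX_t)\le\exp(C_r\sum a_t^2)$ for all finitely supported $a$, with a suitable constant $C_r$ depending only on $r$.

Such a field belongs to $\mathcal P_r$ and has the flat spectrum $f^0=(2\pi)^{-d}$. The choice $M=I$ estimates it with risk $O(1/n)$.

**Theorem 4** *Assume A.2 and A.3.*

1. *For each large $N$ there is a finitely dependent $(8d-1)$-white field such that, along these fields, every Gaussian-adaptive sequence satisfies*
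$$\Pr\big(\|\widehat f-f^0\|^2\ge cG/n\big)\ge c\qquad\text{for all large }N.$$
2. *There is one ergodic $(8d-1)$-white field, not depending on $N$ or on the estimator, on which every Gaussian-adaptive sequence satisfies*
$$\Pr\big(\|\widehat f-f^0\|^2\ge cG/n\big)\ge c/\log^2n\qquad\text{for all large }N\text{ of the form }2^j .$$

Thus the failure is not due to heavy tails, it can occur with probability bounded away from zero, and it persists for a fixed field. Resampling cannot repair it, because randomized estimators are covered. For $d=2$ and $G=N/\log^2N$, the error on a flat spectrum is at least $n^{-1/2}$ up to logarithms. This is larger than the usual rate $n^{-2/3}$ of a second-order kernel.

The range of dependence in part 1 grows with $N$. The theorem does not conflict with results that assume independent innovations or a given mixing rate, since those assumptions carry information that A.1 does not.

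## APPENDIX

### Part 1. Lemmas

Write $\|\cdot\|_p$ for the $L_p$ norm of a random variable and $|a|$ for the $\ell_2$ norm of an array. For a set, $|B|$ is its cardinality. Since $c_l^*$ is unchanged when a constant is added to the field, take $EX_t=0$.

Wick products are defined recursively by $:Y_\emptyset:\ =1$ and
$$Y_1\cdots Y_p=\sum_{U\subset\{1,\dots,p\}}:Y_U:\,E\prod_{i\notin U}Y_i.$$
I use the diagram formula (Giraitis and Surgailis, 1986). Arrange the variables of several Wick products as the rows of a table. The expectation of their product is a sum over the partitions of the table in which no cell lies within a single row. Each partition contributes the product of the joint cumulants of its cells.

**Lemma 1** *Assume A.1. If $q$ is even and $pq\le r$, then for every finitely supported array $a$,*
$$\Big\|\sum a(t_1,\dots,t_p):X_{t_1}\cdots X_{t_p}:\Big\|_q\le C|a| .$$

**Proof.** Expand the $q$th moment and fix a partition. Describe the sites of each cell by a base point and offsets from it. The cumulant of the cell depends only on the offsets, and its absolute sum over them is at most $A$.

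For fixed offsets, each row contributes a function of the base points of the cells that it meets. This function has $\ell_2$ norm at most $|a|$. Every base point occurs in at least two rows. Sum over the base points one at a time, using $\sum_z\prod_{i=1}^j|g_i(z)|\le\prod_{i=1}^j|g_i|$ for $j\ge2$, as in Finner (1992). The result is at most $|a|^q$. ∎

For $l\in\Lambda$ write
$$e_l=c_l^*-\gamma_l=\xi_l+u_l,\qquad \xi_l=\frac1{n(l)}\sum_{t\in N(l)}:X_tX_{t+l}:\,,$$
and put $\tau=\sum_{l\in\Lambda}\gamma_l^2$. Then $A^{-2}\le\tau\le A^2$, and $n(l)/n=1+O(G/N)$.

**Lemma 2** *Assume A.1 and A.2. Then $E\xi_l^2\le C/n$, $Eu_l^2\le C/n^2$, and*
$$\Big|E\xi_l^2-\frac\tau n\Big|\le\frac Cn\Big(\frac GN+\sum_{t\notin\Lambda}\gamma_t^2\Big)+\epsilon_l,\qquad \epsilon_l\ge0,\quad\sum_l\epsilon_l\le\frac Cn. \tag{1}$$
*If $m\ge1$, then for every array $v$ on $\Lambda$,*
$$\Big\|\sum v_l\xi_l\Big\|_{2m}\le\frac{C|v|}{\sqrt n},\qquad\Big\|\sum v_l(\xi_l^2-E\xi_l^2)\Big\|_{2m}\le\frac{C|v|}n. \tag{2}$$

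**Proof.** The bound on $E\xi_l^2$ and the first part of (2) are Lemma 1 with $p=2$. The term $u_l$ is a signed sum of three products of two sample means. Each mean has $L_4$ norm $O(n^{-1/2})$ by Lemma 1. Next,
$$E\xi_l^2=\frac1{n(l)^2}\sum_{s,t\in N(l)}\big\{\gamma_{t-s}^2+\gamma_{t-s+l}\gamma_{t-s-l}+\mathrm{cum}(X_s,X_{s+l},X_t,X_{t+l})\big\}.$$
The last two terms are absolutely summable over $(t-s,l)$, and they give $\epsilon_l$. Each difference $t-s$ occurs at most $n$ times, and $n(1+O(G/N))$ times if it lies in $\Lambda$. This proves (1).

For centered variables, the definition of Wick products shows that $:Y_1Y_2:\,:Y_3Y_4:$ minus its mean equals
$$:Y_1Y_2Y_3Y_4:+\sum_{i\in\{1,2\},\,j\in\{3,4\}}\mathrm{Cov}(Y_i,Y_j):Y_{3-i}Y_{7-j}:+\sum_{i=1}^4\mathrm{cum}(Y_j:j\ne i)\,Y_i .$$
Apply this to $(X_s,X_{s+l},X_t,X_{t+l})$, multiply by $v_l/n(l)^2$, and sum over $l,s,t$. Distinct triples $(l,s,t)$ give distinct ordered quadruples, so the array of degree four has norm at most $C|v|/n$.

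In each of the other terms, fix $l$ and $t-s$. The array indexed by $s$ has norm at most $C|v_l|n^{-3/2}$ times the absolute value of the covariance or cumulant involved. For fixed $l$, these absolute values sum over $t-s$ to at most $A$. The total norm is therefore at most $Cn^{-3/2}\sum|v_l|\le C|v|/n$. Lemma 1 completes the proof. ∎

**Lemma 3** *Assume A.3. If the eigenvalues of $M$ are at least one, then*
$$c\det M\le\sum_lw_M(l)^2\le\sum_lw_M(l)\le\#\{l:|M^{-1}l|<1\}\le C\det M. \tag{3}$$
*If $a_1\ge\dots\ge a_d\ge1$, at most $C_\eta\prod_ia_i^{d+1-2i}$ elements of $\mathcal M_\eta$ have their $i$th largest eigenvalue in $[a_i,2a_i)$ for every $i$.*

**Proof.** The ellipsoid $\mathcal E=\{x:|M^{-1}x|<1\}$ contains the open unit ball. The unit cubes centered at its lattice points therefore lie in $(1+\sqrt d)\mathcal E$, which gives the upper bound. Choose $u_0>0$ with $k(u_0)\ge1/2$. By averaging, some translate of $(u_0/2)\mathcal E$ contains at least $c\det M$ lattice points. Their differences from one of them lie in $u_0\mathcal E$, which gives the lower bound.

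In terms of $S=M^2$, both the distance and the measure $(\det S)^{-(d+1)/2}dS$ are invariant under the transitive action $S\mapsto USU^\top$ of the invertible matrices. The open balls of radius $\eta/2$ around the points of $\mathcal M_\eta$ are thus disjoint and have equal positive measure. On the balls being counted, the min-max principle shows that the ordered eigenvalues of $S$ satisfy $x_i\asymp a_i^2$. In eigenvalue coordinates the measure is a constant times
$$\prod_{i<j}(x_i-x_j)\prod_ix_i^{-(d+1)/2}\,dx.$$
Since $x_i-x_j\le x_i$, the union of these balls has measure at most $C\prod_ia_i^{d+1-2i}$. ∎

Let $J(M)=\sum_{l\in\mathbb Z^d}(1-w_M(l))^2\gamma_l^2$. Lemmas 2 and 3 give, for every $r\ge4$,
$$R(M)\le2J(M)+C\det M/n. \tag{4}$$

For finite measures, write $\mu\equiv_q\mu'$ if they give the same integral to every polynomial of degree at most $q$, constants included. Let $\nu_q$ be the Gauss–Hermite quadrature law. It has $q+1$ atoms, all with positive mass, and $\nu_q\equiv_{2q+1}\mathcal N(0,1)$.

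**Lemma 4** *Every vector $(\mu_0,\dots,\mu_q)$ sufficiently close to the standard normal moments is the moment vector of a positive measure on the atoms of $\nu_q$. The masses depend linearly on the vector.*

**Proof.** The masses solve an invertible Vandermonde system, and they are strictly positive at the normal moments. ∎

The central construction needs some notation. Put $n'=(4N)^d$. Let $\mathcal B$ be a family of disjoint nonempty subsets, called blocks, of $\{l:l_1>0,\ |l|\le N/\log^2N\}$. Let $K$ be the total number of their lags, and index $\mathbb R^K$ by these lags. For $b>0$ and $\theta\in\mathbb R^K$ put
$$\gamma^\theta_0=1,\qquad\gamma^\theta_{\pm l}=b\theta_l/\sqrt{2n'},$$
with all other covariances zero. The corresponding spectrum satisfies $\|f^\theta-f^0\|^2=b^2|\theta|^2/n'$. When $f^\theta>0$, let $P^\theta$ be the law of the sample from the centered Gaussian field with this spectrum.

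Fix $T\ge1$. For $m\ge1$, let $\pi_B$ be uniform on the sphere of radius $\sqrt{T|B|}$ in the coordinate subspace $\mathbb R^B$. For $m=0$, let it be uniform on the $2|B|$ points where that sphere meets the coordinate axes.

**Lemma 5** *For each $m\ge0$ there is $b>0$, depending only on $m$, with the following property. For every $T\ge1$ there are $D_0$ and $c>0$ such that, if $N$ is large and*
$$\sum_{B\in\mathcal B}|B|^{-m}\le1,\qquad\text{and}\qquad D_0\le|B|\le\sqrt n/\log n\ \text{ for all }B\text{ when }m\ge1,$$
*then there is a finitely dependent $(8m+7)$-white field whose sample law $P_*$ satisfies*
$$P_*\ \ge\ c\sum_{B\in\mathcal B}|B|^{-m}\int P^\theta\,\pi_B(d\theta). \tag{5}$$
*The Gaussian fields in (5) belong to every $\mathcal P_r$.*

**Proof.** On the support of $\pi_B$, the sum $\sum_{l\ne0}|\gamma_l^\theta|$ is $O(|B|/\sqrt n)$ if $m\ge1$ and $O(\sqrt{|B|/n})$ if $m=0$. It tends to zero, which proves that $f^\theta>0$ and gives the last assertion.

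Put $q=4m+3$. Steps 1 and 2 construct positive measures $\sigma$ and $\pi=c\sum_B|B|^{-m}\pi_B$ on $\mathbb R^K$ such that
$$\sigma+\pi*\mathcal N(0,I)\equiv_q\mathcal N(0,I),\qquad\int e^{a\cdot x}\sigma(dx)\le e^{C|a|^2}. \tag{6}$$
If $m=0$ there is a single block, and $\pi_B*\mathcal N(0,I)$ is symmetric with covariance $(1+T)I$. It then suffices to take $\pi=\pi_B/(1+T)$ and $\sigma=T\delta_0/(1+T)$. Assume $m\ge1$ in the first two steps.

*Step 1. One block.* Let $D=|B|$, let $\alpha_B=\pi_B*\mathcal N(0,I_D)$ on $\mathbb R^B$, and put $Z(x)=(|x|^2-D)/\sqrt{2D}$. The moments up to degree $q$ of a rotation invariant measure are determined by the integrals of $Z^0,\dots,Z^{2m+1}$.

Under $\alpha_B$, the variable $|x|^2$ is noncentral chi-square with noncentrality $TD$. All cumulants of $Z$ are then positive, and $0<\int Z^jd\alpha_B\le CD^{j/2}$ for $j\le2m+1$. For a small $c_1\in(0,1/2)$ set
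$$p_B=c_1D^{-m},\qquad p_B'=p_B(D/2)^{-m-1/2}\int Z^{2m+1}d\alpha_B\le Cp_B .$$
Since $Z(0)=-\sqrt{D/2}$, the measure $p_B\alpha_B+p_B'\delta_0$ integrates $Z^{2m+1}$ to zero. Its integrals of $Z^j$, $0\le j\le2m$, are at most $Cc_1$ in absolute value.

Under $\mathcal N(0,I_D)$, the moments of $Z$ tend to the standard normal moments as $D\to\infty$. For small $c_1$ and large $D_0$, Lemma 4 therefore applies to the first $2m+2$ moments of $Z$ under the signed measure $\mathcal N(0,I_D)-p_B\alpha_B-p'_B\delta_0$. Spread each resulting atom $z$ uniformly over the sphere $|x|^2=D+z\sqrt{2D}$, and add $p_B'\delta_0$. After normalization this gives a probability measure $\sigma_B$ with
$$p_B\alpha_B+(1-p_B)\sigma_B\equiv_q\mathcal N(0,I_D). \tag{7}$$
For large $D_0$, the squared radii lie in $[0,2D]$. The uniform law on a sphere of radius $\varrho$ in $\mathbb R^D$ has moment generating function at most $\exp(\varrho^2|a|^2/(2D))$. Hence $\alpha_B$ and $\sigma_B$ both satisfy the exponential bound in (6).

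*Step 2. All blocks.* For $U\subset\mathcal B$ write $p^U=\prod_{B\in U}p_B$. Define a random set $S\subset\mathcal B$ with at most $q+1$ elements by truncated inclusion–exclusion:
$$\Pr(S=U)=\sum_{W\supset U,\ |W|\le q+1}(-1)^{|W\setminus U|}p^W .$$
When grouped by $|W|$, the terms alternate in sign and decrease in absolute value, because $\sum p_B\le1$. These numbers are thus nonnegative. Möbius inversion gives $\Pr(S\supset U)=p^U$ for $|U|\le q+1$. In particular the total mass is one, and any $q+1$ of the events $\{B\in S\}$ are independent.

Given $S$, draw independent vectors $x_B$, with law $\alpha_B$ if $B\in S$ and law $\sigma_B$ otherwise. A monomial of degree at most $q$ involves at most $q$ blocks. By (7), the law of $x=(x_B)$ is therefore $\equiv_q\mathcal N(0,I)$. For the same reason, its law given $B\in S$ is $\equiv_q\pi_B*\mathcal N(0,I)$. Decompose the law of $x$ according to
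$$1=\Big(1-\frac{|S|}{q+1}\Big)+\frac1{q+1}\sum_B1\{B\in S\},$$
and let $\sigma$ be the part weighted by the first term, which lies in $[0,1]$. This proves (6) with $\pi=(q+1)^{-1}\sum_Bp_B\pi_B$.

*Step 3. A bounded vector indexed by frequencies.* Let $\omega_j=2\pi j/(4N)$ for $j\in\{0,\dots,4N-1\}^d$. The $n'\times K$ matrix $\Phi_{jl}=\sqrt{2/n'}\cos(l\cdot\omega_j)$ has orthonormal columns. Let $\nu=\nu_q^{\otimes n'}$, and let $\zeta_0$ be the image of $\nu\otimes\sigma$ under
$$(y,x)\mapsto y-\Phi\Phi^\top y+\Phi x .$$
Products and linear maps preserve $\equiv_q$, so (6) gives
$$\zeta_0+\int\mathcal N(\Phi\theta,I)\,\pi(d\theta)\equiv_q\mathcal N(0,I).$$

Let $z_*$ bound the atoms of $\nu_q$ in absolute value, and let $\mathcal C=[-z_*-1,z_*+1]^{n'}$. Each row of $\Phi$ and of $\Phi\Phi^\top$ has squared norm at most $2K/n'\le C/\log^2N$. Hoeffding's lemma, (6) and Chernoff's bound give
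$$\zeta_0(\mathcal C^c)\le2n'\exp(-c\log^2N).$$
They also show that the coordinates have uniformly bounded moments of each fixed order under $\zeta_0$.

The normalized product Hermite polynomials $\mathrm{He}_\alpha$ of degree at most $q$ are orthonormal in $L_2(\nu)$. They are uniformly bounded on the support of $\nu$, and there are at most $(n'+1)^q$ of them. Put
$$g=\sum_\alpha \mathrm{He}_\alpha\int_{\mathcal C^c}\mathrm{He}_\alpha\,d\zeta_0 .$$
By the Cauchy–Schwarz inequality, $|g|\le C(n'+1)^q\zeta_0(\mathcal C^c)^{1/2}\le1$ on that support. Also $g\nu\equiv_q\zeta_0|_{\mathcal C^c}$. Hence $\zeta=\zeta_0|_{\mathcal C}+(1+g)\nu$ is a positive measure on $\mathcal C$, and
$$\zeta+\int\mathcal N(\Phi\theta,I)\,\pi(d\theta)\equiv_q2\,\mathcal N(0,I). \tag{8}$$

*Step 4. From means to variances.* With $Z_0$ standard normal and $i^2=-1$, define real polynomials
$$\mu_{2h}(v)=(2h-1)!!\;E(1+bv+ibZ_0)^h,\qquad\mu_{2h+1}(v)=0,\qquad0\le h\le q.$$
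As $b\to0$ they tend to the standard normal moments, uniformly for $|v|\le z_*+1$. By Lemma 4 we can fix $b=b(m)$ so that, for these $v$, they are the moments of a probability law $F_v$ on a fixed finite set.

If $Z_1$ is an independent copy of $Z_0$, then $E(Z_1+iZ_0)^h=0$ for $h\ge1$. Consequently
$$E\,\mu_{2h}(x+Z_1)=(2h-1)!!\,(1+bx)^h. \tag{9}$$
Define
$$Q=\frac12\int\bigotimes_jF_{v_j}\,\zeta(dv)+\frac12\int\bigotimes_j\mathcal N\big(0,1+b(\Phi\theta)_j\big)\,\pi(d\theta).$$
The variances are positive, since $1+b(\Phi\theta)_j=(2\pi)^df^\theta(\omega_j)$.

Take a monomial $\prod_jy_j^{\alpha_j}$ of degree at most $2q+1$. The polynomial $\prod_j\mu_{\alpha_j}(v_j)$ has degree at most $q$. Integrate this polynomial against both sides of (8) and apply (9). The left side is twice the $Q$-moment of the monomial, and the right side is twice its standard normal moment. Thus $Q$ is a probability measure and
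$$Q\equiv_{8m+7}\mathcal N(0,I).$$
Moreover, $Q$ is a mixture of products of centered laws that are either uniformly bounded or normal with variance at most two. Its moment generating function is therefore at most $e^{C|a|^2}$, with $C$ depending only on $m$.

*Step 5. A stationary field.* Transform $Q$ by the orthogonal Hartley matrix, whose entries are $n'^{-1/2}\{\cos(t\cdot\omega_j)+\sin(t\cdot\omega_j)\}$. This gives a law $Q_N$ on arrays indexed by a cube of side $4N$, with the same moments up to order $8m+7$ and the same exponential bound. Its Gaussian component with parameter $\theta$ has covariance $\sum_{l\equiv t-s\ (\mathrm{mod}\ 4N)}\gamma_l^\theta$. On every subcube of side $N$, that component is exactly $P^\theta$.

Mark each translate of the cube of side $4N$ independently, with probability $p_0=(8N)^{-d}/2$. Retain the marked cubes that meet no other marked cube. Fill the retained cubes with independent copies of $Q_N$, and all other sites with independent standard normal variables.

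The resulting field is strictly stationary and finitely dependent. Conditioning on the marks shows that it is $(8m+7)$-white. A given cube is retained with probability at least $p_0/2$, and retained cubes are disjoint. The sample therefore lies inside a retained cube with probability at least $(3N)^dp_0/2$, which is a positive constant. This proves (5). ∎

### Part 2. Main Proofs

**Proof of Theorem 1**

Put $\rho(M)=J(M)+\tau n^{-1}\sum w_M^2$. By (3), $\rho(M)\ge c\det M/n$. Call a family $(Y_M)$ *negligible* if, for every $\delta>0$ and all large $N$,
$$E\max_{M\in\mathcal M_\eta}\big(|Y_M|-\delta\rho(M)\big)^+\le C_\delta H/n .$$
Finite sums of negligible families are negligible. A sufficient condition is
$$\|Y_M\|_{2m}\le C\sqrt{\rho(M)/n}, \tag{10}$$
because then
$$E(|Y_M|-\delta\rho(M))^+\le\frac{EY_M^{2m}}{(\delta\rho(M))^{2m-1}}\le\frac{C_\delta(\det M)^{1-m}}n.$$
I show that three kinds of terms are negligible. Write $w=w_M$, and let $v$ be a deterministic array depending on $M$.

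*(a) $\sum_\Lambda v_l\gamma_le_l$, where $|v_l|\le1-w_l$.* The part involving $\xi$ satisfies (10) by (2). The part involving $u$ is at most $\delta J(M)+|u|^2/\delta$ in absolute value, and $E|u|^2\le C/n$.

*(b) $\sum_\Lambda v_l(e_l^2-\tau/n)$, where $|v_l|\le w_l$.* By (2) and (3), $\sum v_l(\xi_l^2-E\xi_l^2)$ satisfies (10). Since $\sum_{t\notin\Lambda}\gamma_t^2\le J(M)$, (1) gives
$$\sum w_l\,|E\xi_l^2-\tau/n|\le C(G/N)\rho(M)+C/n .$$
Thus $\sum v_l(\xi_l^2-\tau/n)$ is negligible. Finally,
$$\sum w_l|e_l^2-\xi_l^2|\le\delta\sum w_l\xi_l^2+(1+1/\delta)|u|^2,$$
and $\sum w_l\xi_l^2$ is at most $C\rho(M)$ plus a negligible term.

*(c) $(\widehat\tau-\tau)n^{-1}\sum w_l$.* Put $Z=|\xi|^2-E|\xi|^2$. Then
$$|\widehat\tau-\tau|\le\delta\tau+2(1+1/\delta)\big(|u|^2+E|\xi|^2+|Z|\big).$$
Here $E|\xi|^2\le CG^d/n\to0$, and $EZ^2\le C/n$ by (2). Use $|Z|\le\delta^2+Z^2/\delta^2$. For $\delta<1$ and large $N$ we obtain $|\widehat\tau-\tau|\le C\delta+\Theta_0$, where $\Theta_0\ge0$ and $E\Theta_0\le C_\delta/n$. It remains to note that $n^{-1}\sum w_l\le\min\{1,C\rho(M)\}$.

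Now let $\mathcal L(M)=\|\widetilde f_M-f\|^2$, and let $\Gamma=\sum_{\mathbb Z^d}\gamma_l^2+2\sum_\Lambda\gamma_le_l$, which does not depend on $M$. Expanding the squares gives
$$\mathcal L(M)-\rho(M)=\sum_\Lambda w_l^2(e_l^2-\tau/n)-2\sum_\Lambda w_l(1-w_l)\gamma_le_l,$$
$$\widehat Q(M)+\Gamma-\mathcal L(M)=2\sum_\Lambda(1-w_l)\gamma_le_l-2\sum_\Lambda w_l(e_l^2-\tau/n)+\frac{2(\widehat\tau-\tau)}n\sum_\Lambda w_l .$$
Both right sides are negligible. Hence there is $\Theta\ge0$, with $E\Theta\le C_\delta H/n$, such that $\mathcal L$ and $\widehat Q+\Gamma$ each differ from $\rho$ by at most $\delta\rho+\Theta$ on $\mathcal M_\eta$. By the definition of $\widehat M$,
$$E\mathcal L(\widehat M)\le\frac{(1+\delta)^2}{1-\delta}\min_{\mathcal M_\eta}\rho+\frac{C_\delta H}n. \tag{11}$$
The same estimates, applied to any single matrix, give
$$|R(M)-\rho(M)|\le\delta\rho(M)+C_\delta/n. \tag{12}$$

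For $M\in\mathcal M$ there is $M'\in\mathcal M_\eta$ with $|M'^{-1}l|\le|M^{-1}l|\le e^{2\eta}|M'^{-1}l|$ for all $l$. Monotonicity of $k$ gives $J(M')\le J(M)$. Uniform continuity of $k$ and (3) give $\sum w_{M'}^2\le(1+\delta)\sum w_M^2$ for small $\eta$. So $\rho(M')\le(1+\delta)\rho(M)$, and the oracle inequality follows from (11) and (12).

By Lemma 3,
$$H\le1+C\sum_{a_1,\dots,a_d}\ \prod_ia_i^{d+2-m-2i}, \tag{13}$$
where each $a_i$ ranges over the powers of two in $[1,2G]$. If $m=d$, the first exponent is zero and the others are negative, so $H\le C\log G$. If $m>d$, all exponents are negative and $H\le C$. ∎

**Proof of Theorem 2**

*Upper bounds.* The estimator with weight one on $\Lambda$ has risk at most $\sum_{l\notin\Lambda}\gamma_l^2+CG^d/n$. The first term is at most $R(M)$ for every $M$. This gives the upper bound in part 1.

For scalar matrices, $\mathcal M_\eta$ has a bounded number of points in each dyadic range. Theorem 1 then gives the upper bounds in part 2. The cases $m\ge d$ of part 3 follow from (13).

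Let $1\le m<d$ and $j=d-m$. Apply Theorem 1 to $\mathcal M=\{M\in\mathcal M^{\rm full}:\det M\ge G^j\}$. Any other matrix can be brought to determinant $G^j$ by increasing its eigenvalues. This does not increase $J$, so it increases $\rho$ by at most $CG^j/n$. In view of (12), it suffices to show that $H\le CG^j$. On $\mathcal M_\eta$ we have $(\det M)^{1-m}\le G^{-j(j-1)}(\det M)^{j-m}$. Lemma 3 gives
$$H\le1+CG^{-j(j-1)}\sum_{a_1,\dots,a_d}\prod_ia_i^{2(j-i)+1}\le CG^{-j(j-1)}G^{j^2}=CG^j .$$

*The blocks.* For integers $1\le h\le L$, let $\mathcal B(L,h)$ consist of the sets
$$B_z=\big\{(t,\ h\lfloor tz/L\rfloor+y):\ L\le t<2L,\ y\in\{0,\dots,h-1\}^{d-1}\big\},$$
where $z\in\{0,\dots,\lfloor L/h\rfloor-1\}^{d-1}$, $t$ is an integer, and integer parts are taken coordinatewise. These sets are disjoint because $t/L\ge1$. Each has $Lh^{d-1}$ points. The points of $B_z$ have norm at most $2\sqrt d\,L$ and lie within $\sqrt d\,h$ of the line spanned by $(L,hz)$.

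For $\theta$ in the support of $\pi_B$, write
$$\varsigma_B=\|f^\theta-f^0\|^2=b^2T|B|/n'.$$
Let $a\ge3\sqrt d$ and $aL\le G$. Let $M_z$ have eigenvalue $aL$ along that line and $ah$ on its orthogonal complement. This matrix is scalar when $h=L$. On $B=B_z$ we have $|M_z^{-1}l|\le3\sqrt d/a$. By (4), under $P^\theta$,
$$R(M_z)\le2\big(1-k(3\sqrt d/a)\big)^2\varsigma_B+Ca^d|B|/n,$$
where $C$ does not depend on $a$ or $T$. Choose first $a$ and then $T$ so large that
$$\kappa R(M_z)\le\varsigma_B/16. \tag{14}$$

*Lower bounds.* Take any estimator, and let $\Delta$ be the positive part of its worst-case regret. By (14), its risk under $P^\theta$ is at most $\varsigma_B/16+\Delta$. Also $\|\widehat f-f^0\|^2\ge\varsigma_B/2-\|\widehat f-f^\theta\|^2$. For a family of these blocks that satisfies the conditions of Lemma 5, (5) yields
$$E_*\|\widehat f-f^0\|^2\ge\frac{cH_{\mathcal B}}n-C\Delta,\qquad H_{\mathcal B}=\sum_{B\in\mathcal B}|B|^{1-m}. \tag{15}$$
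The field of Lemma 5 lies in $\mathcal P_r$ and has $R(I)\le C/n$. The left side is thus at most $C/n+\Delta$. It follows that $\Delta\ge cH_{\mathcal B}/n$ whenever $H_{\mathcal B}\to\infty$.

Put $L_*=\lfloor G/a\rfloor$. In the following table, the unions run over the powers of two $L$ between $\max(2,D_0)$ and $G^{1/3}$.

| Matrices | $m$ | $\mathcal B$ | Order of $H_{\mathcal B}$ |
|---|---|---|---|
| scalar or full | $0$ | $\mathcal B(L_*,L_*)$ | $G^d$ |
| scalar | $1$ | $\bigcup_L\mathcal B(L,L)$ | $\log G$ |
| full | $d-1$ | $\mathcal B(L_*,1)$ | $G$ |
| full | $d$ | $\bigcup_L\mathcal B(L,1)$ | $\log G$ |

Blocks with different dyadic $L$ have disjoint ranges of first coordinates. The sums $\sum|B|^{-m}$ are, in order, $1$, $\sum L^{-d}$, $1$ and $\sum L^{-1}$, so none exceeds one. In the second and fourth rows, $|B|\le n^{1/3}$. In the third row with $d\ge2$, $|B|\le G\le\sqrt n/\log n$. Lemma 5 therefore applies in every case. The third row also covers $m<d-1$, since $\mathcal P_r$ grows as $r$ decreases. ∎

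**Proof of Theorem 3**

*Sufficiency.* Take $G=N/\log^2N$ and a flat-top window with $k=1$ on $[0,1/2]$, as in Politis and Romano (1996). Write $\psi=\psi_n(s)$. Let $M$ have eigenvectors $o_i$ and eigenvalues $\psi^{-1/(2s_i)}$. These lie in $[1,G]$ for large $N$, because $s_i(2+\beta)>d$. Their product is $n\psi$.

If $w_M(l)\ne1$, then $|o_i\cdot l|\ge\psi^{-1/(2s_i)}/(2\sqrt d)$ for some $i$. Hence $J(M)\le C\psi$, and (4) gives $R(M)\le C\psi$, uniformly in $O$. This proves part 1.

For part 2, apply Theorem 1 to $\mathcal M^{\rm diag}$, whose grid has $O(\log^dG)$ points. For part 3, apply it to $\mathcal M^{\rm full}$. In both cases $H/n=o(\psi)$.

*Necessity.* Suppose that the required estimators exist for an $r$ below the threshold. An $r$-white field belongs to every $\mathcal P_r(s,O)$. Taking all $s_i$ large shows that the risk is $O(n^{-1+\delta})$ uniformly over such fields, for every $\delta>0$. I derive a contradiction.

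For part 2, and for part 3 with $d=1$, use Lemma 5 with $m=0$ and put $s=(d,\dots,d)$. For part 3 with $d\ge2$, use it with $m=d-1$ and put $s=(d,d^3,\dots,d^3)$. In each case $r\le8m+7$. Let $C_0\psi$, with $C_0\ge1$, bound the maximal risk for this $s$. For a small $u\in(0,1)$, take $\mathcal B=\mathcal B(L,h)$ with
$$L=\lfloor u\psi^{-1/(2s_1)}\rfloor,\qquad h=\lfloor u\psi^{-1/(2s_d)}\rfloor .$$
Then $L\le\sqrt N$, $\sum|B|^{-m}\le1$, and $|B|\sim u^dn\psi=u^dn^{\beta/(2+\beta)}$ with $\beta<2$. The conditions of Lemma 5 hold.

Choose $T=T(u)$ so that $\varsigma_B\sim32C_0\psi$. In a basis whose first vector points along the block, the Sobolev sum of $\gamma^\theta$ is at most
$$C\varsigma_B(L^{2s_1}+h^{2s_d})\le CC_0u^{2d},$$
with $C$ independent of $u$. When $m=0$ we have $h=L$, and the same bound holds in the canonical basis. Fix $u$ so small that the bound is at most one.

The risk under each $P^\theta$ is then at most $C_0\psi\le\varsigma_B/16$. As in (15), the risk under $P_*$ is at least $cH_{\mathcal B}/n$. If $m=0$, then $H_{\mathcal B}=L^d$. If $m=d-1\ge1$, then
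$$H_{\mathcal B}\asymp(L/h)^{d-1}(Lh^{d-1})^{2-d}=Lh^{-(d-1)^2}\asymp L^{1-(d-1)^2/d^2}.$$
In either case $H_{\mathcal B}$ grows like a positive power of $n$, which is the contradiction. ∎

**Proof of Theorem 4**

Use Lemma 5 with $m=d-1$ and $\mathcal B=\mathcal B(L_*,1)$, taking $a$ and $T$ as in (14). Then $\sum|B|^{-m}=1$ and $\varsigma_B\asymp G/n$. For large $N$, a Gaussian-adaptive estimator has risk at most $\varsigma_B/8$ under each $P^\theta$. By Markov's inequality and the triangle inequality,
$$P^\theta\big(\|\widehat f-f^0\|^2\ge\varsigma_B/4\big)\ge1/2. \tag{16}$$
Together with (5), this proves part 1.

For part 2, carry out the marking and filling of Step 5 independently for each large $N_j=2^j$, with marking probability $j^{-2}(8N_j)^{-d}/2$. By the Borel–Cantelli lemma, each site lies in only finitely many retained cubes. Give it the value assigned by the largest of them, or an independent standard normal value if there is none.

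This field is a translation equivariant function of an independent, identically distributed field. It is therefore stationary and ergodic. Given the marks, it consists of independent normal variables and of subvectors of independent arrays with laws $Q_{N_j}$. Hence it is $(8d-1)$-white.

The sample of side $N_j$ lies in a retained cube of level $j$ with probability at least $c/j^2$. Independently of this event, it meets a marked cube of a higher level with probability at most $\sum_{i>j}i^{-2}/2\le1/2$. So (5) holds for $N=N_j$ with $c/j^2$ in place of $c$, and (16) finishes the proof. ∎

## REFERENCES

[1] Andrews, D. W. K. (1991): Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica*, **59**, 817-858.

[2] Baraud, Y. (2000): Model selection for regression on a fixed design. *Probability Theory and Related Fields*, **117**, 467-493.

[3] Benjamini, I., O. Gurel-Gurevich and R. Peled (2012): On K-wise independent distributions and Boolean functions. arXiv:1201.3261.

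[4] Bradley, R. C. and A. R. Pruss (2009): A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and Their Applications*, **119**, 3300-3318.

[5] Brillinger, D. R. (1981): *Time Series: Data Analysis and Theory*. Holden-Day, San Francisco.

[6] Comte, F. (2001): Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli*, **7**, 267-298.

[7] Finner, H. (1992): A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, **20**, 1893-1901.

[8] Giraitis, L. and D. Surgailis (1986): Multivariate Appell polynomials and the central limit theorem. In: *Dependence in Probability and Statistics*, E. Eberlein and M. S. Taqqu eds. Birkhäuser, Boston, pp. 21-71.

[9] Guyon, X. (1982): Parameter estimation for a stationary process on a d-dimensional lattice. *Biometrika*, **69**, 95-105.

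[10] Hannan, E. J. (1970): *Multiple Time Series*. Wiley, New York.

[11] Janson, S. (1988): Some pairwise independent sequences for which the central limit theorem fails. *Stochastics*, **23**, 439-448.

[12] Jirak, M. and G. Köstenberger (2024): Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

[13] Lepski, O., A. Nemirovski and V. Spokoiny (1999): On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221-253.

[14] Lepski, O. and G. Rebelles (2020): Structural adaptation in the density model. *Mathematical Statistics and Learning*, **3**, 345-386.

[15] Li, K.-C. (1987): Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics*, **15**, 958-975.

[16] Mallows, C. L. (1973): Some comments on $C_p$. *Technometrics*, **15**, 661-675.

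[17] Neumann, M. H. (1996): Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *Journal of Time Series Analysis*, **17**, 601-633.

[18] Ng, W. L. and C. Y. Yau (2021): Asymptotic spectral theory for spatial data. arXiv:2005.13274.

[19] Politis, D. N. and J. P. Romano (1996): On flat-top kernel spectral density estimators for homogeneous random fields. *Journal of Statistical Planning and Inference*, **51**, 41-53.

[20] Robinson, P. M. (1991): Automatic frequency domain inference on semiparametric and nonparametric models. *Econometrica*, **59**, 1329-1363.

[21] Robinson, P. M. and J. M. Vidal-Sanz (2006): Modified Whittle estimation of multilateral models on a lattice. *Journal of Multivariate Analysis*, **97**, 1090-1120.

[22] Verzelen, N. (2010): Adaptive estimation of stationary Gaussian fields. *Annals of Statistics*, **38**, 1363-1402.

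[23] Vidal-Sanz, J. M. (2009): Automatic spectral density estimation for random fields on a lattice via bootstrap. *TEST*, **18**, 96-114. Corrected version: Working Paper 07-26, Universidad Carlos III de Madrid.
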